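# Optimal NP-Hardness of Column Subset Selection over GF(2) and of Matrix Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every binary matrix has $k$ columns whose span over $\mathrm{GF}(2)$ approximates it within a factor of about $k/2$ of the best rank-$k$ matrix. Dan, Hansen, Jiang, Wang and Zhou proved this and asked for an efficient algorithm that comes close to this ratio. We show that none exists unless $\mathsf P=\mathsf{NP}$. Selecting $k$ columns with ratio $k^{2-\varepsilon}$ is NP-hard, even if the coefficients need not be computed. With $s\le k^{1-\varepsilon}$ extra columns, the ratio $k^{2-\varepsilon}/(s+1)$ is NP-hard, and a sampling algorithm matches this exponent.

The hardness persists without the restriction to columns. Over finite fields and over the reals, the Hamming distance from a matrix to rank $k$, known as its rigidity, is NP-hard to approximate within $k^{2-\varepsilon}$. Over finite fields, it is NP-hard under randomized reductions to decide whether an $n\times n$ matrix has rigidity at most $n^{\varepsilon}$ or at least $n^{2-\varepsilon}$. Both exponents are optimal.

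## 1 Introduction

Let $\mathbb F$ be a fixed finite field, $\mathbb Q$ or $\mathbb R$. In the last case inputs are rational. Write $|A|$ for the number of nonzero entries of a matrix or vector. For $A\in\mathbb F^{d\times n}$, the low rank approximation problem is to compute
$$\mathrm{OPT}_k(A)=\min_{\operatorname{rank}B\le k}|A-B|.$$
Over $\mathrm{GF}(2)$ this is low rank approximation of binary matrices in the squared Frobenius norm. Over $\mathbb R$ it is $\ell_0$ low rank approximation, the objective behind robust PCA. Over any field it is the rigidity of $A$ [Val77].

Column Subset Selection (CSS) takes the basis from the data.

**Definition 1 (CSS).** The cost of a set $J$ of columns is $\min_Q|A-A_{:,J}Q|$. An algorithm has ratio $\rho$ if, given $A$ and $k$, it returns a set of cost at most $\rho\cdot\mathrm{OPT}_k(A)$. It need not return $Q$.

Dan, Hansen, Jiang, Wang and Zhou [DHJWZ15] showed that over $\mathrm{GF}(2)$ some $k$ columns always have cost at most
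$$\Big(\frac k2+1+\frac{k}{2(2^k-1)}\Big)\mathrm{OPT}_k(A).\tag{1}$$
For real matrices in the squared Frobenius norm, the corresponding ratio is $k+1$, and it is attained in polynomial time [DR10]. The main question left open in [DHJWZ15] is whether (1) can also be attained efficiently, at least approximately.

We answer this question and determine the exponent that can be attained.

* For $0\le\alpha<1$, the best polynomial-time ratio with $k+\lfloor k^\alpha\rfloor-1$ columns has exponent exactly $2-\alpha$ in $k$, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. So with $k$ columns the bound (1) is essentially squared, and a ratio $O(k)$ requires $k^{1-o(1)}$ extra columns.
* Approximating the value $\mathrm{OPT}_k(A)$ within $k^{2-\varepsilon}$ is NP-hard over each of our fields.
* Over finite fields, even the factor $n^{2-\varepsilon}$ is NP-hard for $n\times n$ matrices, under randomized reductions. The factor $n^2$ is obtained by computing the rank.

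Section 2 states the results on CSS and derives the lower bound from a technical theorem on codes. Section 3 treats unrestricted approximation, and Section 4 concludes. The remaining proofs are in Sections 5–7.

### 1.1 Other Related Works

Computing $\mathrm{OPT}_1$ exactly is NP-hard [DHJWZ15, GV18]. For fixed $k$ there are approximation schemes over $\mathrm{GF}(2)$ [BBB+19, FGL+19] and over $\mathbb R$ [CFG+24]. Over $\mathbb R$, Bringmann, Kolev and Woodruff [BKW17] obtain ratio $O(k^2)$ in time $n^{O(k)}$. They also obtain ratio $O(k^2\log(n/k))$ in polynomial time with $O(k\log(n/k))$ columns.

When $k$ is part of the input, the strongest NP-hardness we know of for the real problem is a factor $\Omega(\log n)$ [CFG+24]. Over finite fields, constant factors require time $2^{k^{\Omega(1)}}$ under the Exponential Time Hypothesis [BBB+19]. Alekhnovich [Ale03] related the approximation of rigidity to average-case assumptions.

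Our reductions pass through the minimum distance problem for codes, whose inapproximability goes back to [DMS03]. Song recently proved that the binary nearest codeword problem is hard within $N^{1-\varepsilon}$ (see [Gao26, Theorem 1.1]). The preprint [SVP26] addresses the hardness factors for shortest vector and minimum distance. Our Theorem 4 implies a factor $N^{1-\varepsilon}$ for minimum distance, and we claim no priority for that consequence. We need many prescribed sparse codewords and an arbitrary field, so we prove the theorem in full.

Several ideas come from earlier work:

* The proof of Theorem 4 uses the lossless condensers of [GUV09] and recursive halving in the style of a Merkle tree. Its comparison of list sizes is in the spirit of [BK22].
* The reduction to CSS uses Selman's selector argument [Sel79].
* Section 6 applies sparse parity checks to an error matrix, as Dinur, Sudan and Wigderson do for tensor codes [DSW06].
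* The matching algorithm is a Hamming analogue of the averaging argument for cross approximation in [ZO18].

## 2 Column Subset Selection in Polynomial Time

**Theorem 2.** *Let $0<\varepsilon<1$, and let $s=s(k)$ be a polynomial-time computable integer with $0\le s\le k^{1-\varepsilon}$. Suppose a polynomial-time algorithm selects at most $k+s$ columns with ratio $k^{2-\varepsilon}/(s+1)$ for all large $k$. Then $\mathsf P=\mathsf{NP}$. If the algorithm is randomized with success probability $2/3$, the conclusion is $\mathsf{NP}\subseteq\mathsf{BPP}$.*

The next theorem shows that the exponent cannot be improved.

**Theorem 3.** *Given $A$, $k$ and $s\ge0$, a randomized polynomial-time algorithm finds, with probability $2/3$, a set $J$ of at most $k+s$ columns and a matrix $Q$ with*
$$|A-A_{:,J}Q|\le\frac{6(k+s+1)^2}{s+1}\,\mathrm{OPT}_k(A).$$

The idea of the lower bound is to use the same code as the row space and the column space of $A$. A codeword of weight $w$ lets us lower the rank by changing $w^2$ entries. If instead the code has distance $\Delta$, every non-spanning set of columns costs at least $\Delta^2$. The gap of the code is therefore squared. To handle $s$ extra columns, we must lower the rank $s+1$ times at a cost linear in $s+1$. The following theorem supplies suitable codes.

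**Theorem 4.** *For every $\varepsilon_0>0$, a deterministic polynomial-time algorithm maps a Boolean formula $\varphi$ to a linear code $U\subseteq\mathbb F^N$ and a set $D\subseteq[N]$ with $|D|\ge N^{1-\varepsilon_0}$, such that:*

*(a) If $\varphi$ is satisfiable, then for every $i\in D$ there is $u_i\in U$ with $|u_i|\le N^{\varepsilon_0}$ and $u_i|_D=e_i$.*

*(b) Otherwise every nonzero word of $U$ has weight at least $N^{1-\varepsilon_0}$.*

*The code is given by equations with coefficients $0,\pm1$. Its length $N$ depends only on the length of $\varphi$ and tends to infinity with it.*

If $U$ does not project onto $\mathbb F^D$, then $\varphi$ is unsatisfiable, and linear algebra detects this. We assume from now on that it does.

All our hard matrices have the same form. Let $P$ be a set of $p$ coordinates onto which a code $U\subseteq\mathbb F^N$ projects. Let $T$ be an $N\times p$ matrix with columns in $U$ and $T_{P,:}=I$. Let the $m$ columns of $G$ be a basis of the words vanishing on $P$. For a matrix $R$ with $m$ rows, put
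$$A=\begin{pmatrix}TT^{\mathsf T}&GR\\R^{\mathsf T}G^{\mathsf T}&0\end{pmatrix}
=F\begin{pmatrix}I_p&0&0\\0&0&I_m\\0&I_m&0\end{pmatrix}F^{\mathsf T},
\qquad F=\begin{pmatrix}T&G&0\\0&0&R^{\mathsf T}\end{pmatrix}.\tag{2}$$
If $R$ has rank $m$, then $A$ has rank $2m+p$ and column space $U\times\operatorname{row}(R)$.

**Lemma 5.** *If for each $i\in P$ there is $u_i\in U$ with $|u_i|\le w$ and $u_i|_P=e_i$, then $\mathrm{OPT}_{2m}(A)\le pw^2$.*

**Proof.** Let $X$ have columns $u_i$, so that $|XX^{\mathsf T}|\le pw^2$. Since $T-X=GY$ for some $Y$,
$$A-\begin{pmatrix}XX^{\mathsf T}&0\\0&0\end{pmatrix}
=\begin{pmatrix}G\\0\end{pmatrix}\begin{pmatrix}YT^{\mathsf T}&R\end{pmatrix}
+\begin{pmatrix}XY^{\mathsf T}\\R^{\mathsf T}\end{pmatrix}\begin{pmatrix}G^{\mathsf T}&0\end{pmatrix}.$$
The right side has rank at most $2m$. ∎

The reduction cannot evaluate the cost of the selected columns. It instead makes the selection choose between two formulas.

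**Proof of Theorem 2.** Let $\varphi_0,\varphi_1$ be formulas padded to the same length, at least one of them satisfiable. We show how to identify a satisfiable one. Fixing variables one at a time then solves SAT. For a randomized algorithm, take a majority vote at each step.

Apply Theorem 4 to both formulas with $\varepsilon_0=\varepsilon/5$. Put $\Delta=N^{1-\varepsilon_0}$, $k=4N$ and $p=s(k)+1\le|D|$. Form $A_0,A_1$ by (2), with $P\subseteq D$ and $R=G^{\mathsf T}$. Each has rank at most $2N$.

Let $A$ be block diagonal. Its blocks are $A_0$, $A_1$, and enough $N\times N$ all-ones matrices to make the total rank $k+p$. Lemma 5 gives $\mathrm{OPT}_k(A)\le pN^{2\varepsilon_0}$. For large $N$, the selected set therefore has cost at most
$$(4N)^{2-\varepsilon}N^{2\varepsilon_0}<\Delta^2.\tag{3}$$

At most $k+p-1$ columns are selected, so some block is not spanned. The cost is the sum of the costs in the blocks. An all-ones block that is not spanned costs $N^2$, contrary to (3). So the block is some $A_b$.

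Suppose $\varphi_b$ is unsatisfiable. The row and column spaces of $A_b$ lie in $U\times U$ and have distance at least $\Delta$. Let $S$ be the span of the selected columns of $A_b$. Choose a linear form that vanishes on $S$ but not on all columns of $A_b$. Its values on the columns form a nonzero word of the row space, so at least $\Delta$ columns lie outside $S$. Each of them is at distance at least $\Delta$ from $S$. This contradicts (3), so $\varphi_b$ is satisfiable. ∎

## 3 Hardness of Low Rank Approximation

**Theorem 6.** *For every $\varepsilon>0$, it is NP-hard, given $A$, $k$ and $\tau$, to distinguish $\mathrm{OPT}_k(A)\le\tau$ from $\mathrm{OPT}_k(A)>k^{2-\varepsilon}\tau$. The reduction is deterministic.*

**Theorem 7.** *Let $\mathbb F$ be finite and $0<\varepsilon<1$. It is NP-hard under randomized polynomial-time reductions, given $A\in\mathbb F^{n\times n}$ and $k$, to distinguish*
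$$\mathrm{OPT}_k(A)\le n^{\varepsilon}\qquad\text{from}\qquad\mathrm{OPT}_k(A)\ge n^{2-\varepsilon}.$$

Theorem 3 with $s=0$ shows that the exponent in Theorem 6 is optimal.

The argument of Section 2 does not prove these theorems, because an arbitrary approximation may leave the column space of $A$. We first replace the code by a tensor power, which has sparse parity checks. The off-diagonal blocks of (2) then force such a check, applied to the error matrix $E$, to produce a codeword. If $E$ is sparse, this codeword is usually too light to be nonzero. So most columns of $E$ pass most checks, and this confines $E$ to a few rows and columns. Deleting them does not lower the rank of $A$.

For Theorem 6 we protect the off-diagonal blocks by repetition. For Theorem 7 the matrix must have side $O(N)$, and we show that a random $R$ gives the same protection.

## 4 Conclusion

Over $\mathrm{GF}(2)$, the existence bound for CSS and the best efficient bound are different powers of $k$. With exactly $k$ columns they are $k$ and $k^2$. With $(1+\delta)k$ columns, for any fixed $\delta>0$, the ratio $O(k)$ becomes efficient. Allowing arbitrary rank-$k$ matrices does not improve the exponent $2$.

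We have not shown that the full trade-off of Theorem 2 is NP-hard for arbitrary matrices of rank $k+s$. We also leave open whether Theorem 7 has a deterministic reduction.

## 5 Proof of Theorem 4

By the PCP theorem [ALM+98], we may replace $\varphi$ by a 3-CNF formula on $\nu$ variables, where $\nu$ depends only on the length of $\varphi$. If $\varphi$ is satisfiable, so is the new formula. Otherwise every assignment violates at least a $\gamma$ fraction of its clauses, for an absolute constant $\gamma>0$.

Fix a large even constant $C$ and put
$$b=\lceil\log_2\nu\rceil,\qquad\kappa=Cb,\qquad K=2^\kappa,\qquad t=4\kappa.$$
Constants in $O(\cdot)$ are absolute unless subscripted, and $\nu$ is large in terms of all constants.

A codeword will be a collection of tables, one for each of several linear hashes of the assignment. A satisfying assignment puts one nonzero entry in each table. We first build $\nu^{O(1)}$ tables such that, for an unsatisfiable formula, some table of each nonzero codeword has more than $K$ nonzero entries. A final step brings the distance close to the length.

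**Tables and hashing**

A *table* on a finite set $X$ is a function $\mu:X\to\mathbb F$. Elements of $X$ are *labels*, and the *size* $|\mu|$ is the size of the support. For $f:X\to Y$, the *pushforward* is $f_*\mu(y)=\sum_{f(x)=y}\mu(x)$. Clearly $|f_*\mu|\le|\mu|$. Labels will be binary vectors whatever $\mathbb F$ is.

A list $\mathcal H$ of maps on $X$ is *$(M,\eta)$-isolating* if every nonempty $S\subseteq X$ with $|S|\le M$ has an element $x$ such that $h(x)\notin h(S\setminus\{x\})$ for all but an $\eta$ fraction of $h\in\mathcal H$.

**Lemma 8.** *Let $\mathcal H$ be $(M,\eta)$-isolating.*

*(a) If $|\mu|\le M$, then $\mathbb E_h|h_*\mu|\ge(1-2\eta)|\mu|$.*

*(b) Applying the same $h$ to every coordinate gives an $(M,j\eta)$-isolating list on $X^j$.*

**Proof.** (a) Let $S$ be the support. By repeatedly removing the element given by the definition, order $S$ so that each element collides with a later one for at most an $\eta$ fraction of the maps. Then $\mathbb E|h(S)|\ge(1-\eta)|S|$. At least $2|h(S)|-|S|$ values have a unique preimage in $S$, and these values lie in the support of $h_*\mu$.

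(b) Choose $x_1$ by applying the definition to the first coordinates of $S$. Choose $x_2$ likewise among the elements starting with $x_1$, and continue. If $h$ works for all $j$ choices, it separates $x$ from any other element of $S$ at the first coordinate where they differ. ∎

We use the following theorem [GUV09, Theorem 3.3]. Let $\Pi\in\mathbb F_q[Y]$ be irreducible of degree $\ell$. For $y\in\mathbb F_q$ and polynomials $f$ of degree less than $\ell$, put $\Gamma_y(f)=\big((f^{\theta^i}\bmod\Pi)(y)\big)_{0\le i<e}$. Then
$$\mathbb E_y|\Gamma_y(S)|\ge(1-\ell\theta e/q)|S|\qquad\text{whenever }|S|\le\theta^e.$$
When $q$ and $\theta$ are powers of two, these maps are $\mathbb F_2$-linear, as observed in [Che10].

Fix $\alpha>0$, and let $j\le\ell$ and $\eta\le1/2$. Take the least power of two $\theta$ with $\theta^\alpha\ge4\ell^2/\eta$, the largest power of two $q\le\theta^{1+\alpha}$, and $e=\lceil j/\log_2\theta\rceil$. Then $\ell\theta e/q\le\eta/2$, and counting unique preimages as above gives:

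> **(H)** One can efficiently construct a $(2^j,\eta)$-isolating list of $(\ell/\eta)^{O_\alpha(1)}$ linear maps on $\mathbb F_2^\ell$, with $(1+\alpha)j+O_\alpha(\log(\ell/\eta))$ output bits.

Using (H) with $\alpha=1/4$, fix a $(K^3,t^{-3})$-isolating list $\mathcal H$ of $t^{O(1)}$ linear maps $\mathbb F_2^{4t^3}\to\mathbb F_2^t$. Shorter inputs and outputs are padded with zeros. Until the final step, "isolating" refers to these parameters.

**Lemma 9.** *Let $\mathcal A,\mathcal B$ be lists of at most $K^{1/4}$ maps on $X,Y$ respectively, each containing an isolating sublist. Let $K'\le K^{5/4}$. Suppose tables $\alpha_f$ $(f\in\mathcal A)$ and $\beta_g$ $(g\in\mathcal B)$ have size at most $K'$ and satisfy*
$$(\mathrm{id}\times g)_*\alpha_f=(f\times\mathrm{id})_*\beta_g\quad\text{for all }f,g.$$
*Then there is a table $\mu$ on $X\times Y$ with $|\mu|\le2K'$, $(f\times\mathrm{id})_*\mu=\alpha_f$ and $(\mathrm{id}\times g)_*\mu=\beta_g$ for all $f,g$.*

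**Proof.** Let $S$ be the set of $x$ with $\beta_g(x,\cdot)\ne0$ for some $g$. Then $|S|\le K^{3/2}$. Order $S$ as $x_1,x_2,\dots$ so that for each $i$ some $f_i\in\mathcal A$ separates $x_i$ from all later elements. Put $\mu(x,\cdot)=0$ for $x\notin S$, and
$$\mu(x_i,\cdot)=\alpha_{f_i}(f_i(x_i),\cdot)-\sum_{j<i:\ f_i(x_j)=f_i(x_i)}\mu(x_j,\cdot).$$
The hypothesis and induction give $g_*\mu(x_i,\cdot)=\beta_g(x_i,\cdot)$ for every $g$.

If the earlier slices have size at most $2K'$, this slice has size at most $K'+2K'|S|\le K^3$. Averaging over the isolating sublist of $\mathcal B$, Lemma 8(a) improves this to
$$|\mu(x_i,\cdot)|\le2\,\mathbb E_g|\beta_g(x_i,\cdot)|\le2K'.$$
Summing the first inequality over $i$ gives $|\mu|\le2K'$.

Finally, each slice of $(f\times\mathrm{id})_*\mu-\alpha_f$ has size at most $3K'$ and is sent to zero by every $g_*$. By Lemma 8(a) it is zero. ∎

**Simulating a table with long labels**

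The *length* of a linear map is its number of output bits. Let $\mathcal F$ be a family of linear maps with a common domain. A *consistent system* assigns to each $f\in\mathcal F$ a table $\mu_f$ on its codomain, subject to two conditions:

* $\mu_f$ vanishes outside the image of $f$;
* $g_*\mu_f=\mu_{f'}$ whenever $f,f'\in\mathcal F$ and $f'=g\circ f$.

For any linear map $\pi$, a consistent system for $\{f\circ\pi:f\in\mathcal F\}$ is also one for $\mathcal F$.

**Lemma 10.** *Let $0\le\tau\le t$ and $1\le\ell\le4t^3$. Let $\mathcal G$ be a list of $t^{O(1)}$ linear maps $\mathbb F_2^\ell\to\mathbb F_2^t$ containing an isolating sublist. One can construct a family of $t^{O(\log t)}$ linear maps of $(y,x)\in\mathbb F_2^\tau\times\mathbb F_2^\ell$, each of length at most $3t$, such that:*

*(a) the family contains $(y,g(x))$ for every $g\in\mathcal G$;*

*(b) every consistent system whose tables have size at most $K$ consists of the pushforwards of a single table of size at most $4^{\lceil\log_2\ell\rceil}K\le K^{5/4}$.*

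**Proof.** We use induction on $\lceil\log_2\ell\rceil$. For $\ell=1$, take the identity and the maps in (a).

Otherwise split $x=(x_0,x_1)$ into halves and write $g(x)=g_0(x_0)+g_1(x_1)$. The lists $\mathcal G_0=(g_0)_{g\in\mathcal G}$ and $\mathcal G_1=(g_1)_{g\in\mathcal G}$ contain isolating sublists. Besides the maps in (a), take:

1. the maps $(y,g_0(x_0),g'_1(x_1))$ for all $g,g'\in\mathcal G$;
2. for all $h\in\mathcal H$ and $g'\in\mathcal G$, the recursive family for $\mathcal G_0$, evaluated at $\big(h(y,g'_1(x_1)),x_0\big)$;
3. the same families with the two halves exchanged.

There are $O(\log t)$ levels, and each multiplies the number of maps by $t^{O(1)}$.

Consider a system as in (b), and let $K'$ be the size bound for the halves. Fix $g'$. For each $h$, induction on item 2 gives a table in the variables $(h(y,g'_1(x_1)),x_0)$. By consistency, these tables and those of item 1 satisfy the hypothesis of Lemma 9, with $\mathcal A=\mathcal H$ and $\mathcal B=\mathcal G_0$. So they are pushforwards of one table of size at most $2K'$ in the variables $(y,x_0,g'_1(x_1))$.

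Symmetrically, each $g$ gives a table in the variables $(y,g_0(x_0),x_1)$. The two collections have the same pushforwards to item 1. Apply Lemma 9 again, with $\mathcal A=\mathrm{id}\times\mathcal G_0$ and $\mathcal B=\mathcal G_1$. This gives a table of size at most $4K'$ in the variables $(y,x_0,x_1)$. Its pushforwards include all tables of items 1–3. They also include those in (a), which are pushforwards of item 1. ∎

**A large gap with few tables**

**Lemma 11.** *One can construct a family $\mathcal F$ of $\nu^{O(1)}$ linear maps of length at most $16\kappa$, depending only on $\nu$ and $C$. One of them, $f_0$, has length $\kappa/2$. From the formula one can compute a set of forbidden labels for each map, such that:*

*(a) If $\varphi$ is satisfiable, then for every $y\in\mathbb F_2^{\kappa/2}$ there is $z$ with $f_0(z)=y$ and no $f(z)$ forbidden.*

*(b) Otherwise every nonzero consistent system that vanishes on the forbidden labels has a table of size greater than $K$.*

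**Proof.** Let $V=\mathbb F_2^t$, and let $a$ be least with $t^a\ge\nu+t$. View an assignment as a tensor $z\in V^{\otimes a}$. A *block* is a set of $t$ coordinates differing only in the last index. Place the variables so that one block is unused, and let $f_0$ read $\kappa/2$ bits of that block.

Let $\mathcal S$ be the following list of linear maps $V\otimes V\to V$:

* the members of $\mathcal H$;
* the map $s_0(u\otimes v)=u_1v$;
* the maps $s_c(u\otimes v)=v_cu$ for $c\in[t]$.

For a word $\sigma\in\mathcal S^j$, define $P_\sigma:V^{\otimes j}\to V$ by
$$P_\emptyset(1)=e_1,\qquad P_{\sigma s}=s\circ(P_\sigma\otimes\mathrm{id}).$$
Let $Q_\sigma$ be the same map with the tensor factors read from right to left. The words $\omega=s_0s_{c_2}\cdots s_{c_a}$ index the blocks, and $Q_\omega z$ is the content of block $\omega$.

We use two kinds of linear functions of $z$. In both, the four components may use different words.

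* A *window* at position $j\in\{1,\dots,a\}$ is a 4-tuple of maps $P_\sigma\otimes\mathrm{id}\otimes Q_\rho$ with $|\sigma|=j-1$ and $|\rho|=a-j$. It has length $4t^3$.
* A *cut* at position $j\in\{0,\dots,a\}$ is a 4-tuple of maps $P_\sigma\otimes Q_\rho$ with $|\sigma|=j$ and $|\rho|=a-j$.

Appending a letter to each $\sigma$ of a window at $j$ gives a cut at $j$. Appending a letter to each $\rho$ gives a cut at $j-1$. These $2|\mathcal S|^4$ cuts are linear functions of the window, and we call them *adjacent* to it. A cut with $0<j<a$ is adjacent to one window at $j$ and one at $j+1$.

We identify a cut at position $0$ with the map $(Q_{\rho_1}z,\dots,Q_{\rho_4}z)$, which has length $4t=16\kappa$. We call it the *end cut* $[\rho_1,\rho_2,\rho_3,\rho_4]$.

The family $\mathcal F$ consists of $f_0$, all end cuts, and the family of Lemma 10 evaluated at each window. In that lemma we take $\tau=0$. The list $\mathcal G$ consists of $\mathcal H$ and all maps $h\circ g$, where $h\in\mathcal H$ and $g$ computes an adjacent cut from the window. There are at most $a|\mathcal S|^{4a}=t^{O(a)}=\nu^{O(1)}$ windows, and $t^{O(\log t)}\le\nu$. Hence $|\mathcal F|=\nu^{O(1)}$.

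For a clause with variables in blocks $\omega_1,\omega_2,\omega_3$, and for every $\rho\in\mathcal S^a$, forbid the labels of $[\rho,\omega_1,\omega_2,\omega_3]$ that violate the clause. Part (a) is immediate.

For (b), take a nonzero consistent system that vanishes on the forbidden labels, and suppose all its tables have size at most $K$. Lemma 10 gives each window a table of size at most $K^{5/4}$.

Two windows adjacent to the same cut induce the same table on it. Indeed, the two tables agree after every $h\in\mathcal H$, so Lemma 8(a) applies to their difference. For the same reason, the table induced on an end cut equals its table in the system. Thus every table of the system is a pushforward of a window table. Let $M>0$ be the largest size of a window table.

*Sweeping.* Start at a window whose table has size $M$. Appending the same $h\in\mathcal H$ to its four words $\sigma$ applies $h$ to each of $4t$ vectors in $V\otimes V$. By Lemma 8, some $h$ retains a $1-8/t^2$ fraction of the size. The table of the next window pushes forward to this cut, so it is at least as large. Continue to position $a$, where all four words $\rho$ are empty.

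Now move left in the same way, each time appending a common letter to the four words $\rho$. We reach an end cut $[\rho,\rho,\rho,\rho]$ after at most $2a\le2t$ steps in total. Its table is supported on labels $(y,y,y,y)$. The set $Y$ of values $y$ that occur satisfies
$$|Y|\ge(1-16/t)M.$$

*Decoding.* For $y\in Y$ and a block $\omega$, the table of $[\rho,\omega,\omega,\omega]$ has some label $(y,v,v,v)$ in its support, because it pushes forward to the table of $[\rho,\rho,\rho,\rho]$. Choose such a $v$ for each block. This defines an assignment $z^y$.

Fix a clause. Its table $[\rho,\omega_1,\omega_2,\omega_3]$ has size at most $M$, and its support contains an extension of every $y\in Y$. So at most $M-|Y|$ values $y$ have two or more extensions. If $y$ has a unique extension $(y,v_1,v_2,v_3)$, consistency forces $z^y$ to equal $v_i$ on block $\omega_i$. This label is not forbidden, so $z^y$ satisfies the clause.

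Hence for a uniform $y\in Y$, each clause is violated with probability at most $17/t<\gamma$. This is impossible when $\varphi$ is unsatisfiable. ∎

**Bringing the distance close to the length**

For $2b\le\ell\le16\kappa$, use (H) with $\alpha=1/(32C)$ to obtain a $(2^{\ell-2b},1/4)$-isolating list of maps $\mathbb F_2^\ell\to\mathbb F_2^{\ell-b}$. Close $\mathcal F$ under composition with these lists. A chain of compositions has at most $16C$ steps, so the family grows by a factor $(\log\nu)^{O_C(1)}$. Lemma 11 still holds, since the new tables are pushforwards of old ones. Let $w$ be the new number of maps. For an absolute constant $c_0$,
$$\xi:=2^{-2b}/w\ge2^{-c_0b}.$$

The *density* of a table on $\mathbb F_2^\ell$ is its size divided by $2^\ell$. Call a table *dense* if its density exceeds $2^{-2b}$. By Lemma 8(a), a nonzero table that is not dense can be hashed while keeping half its size. Repeating this gives two facts.

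1. Every nonzero table for a map in $\mathcal F$ has a dense pushforward, for a map in $\mathcal F$ of no greater length.
2. If $\varphi$ is unsatisfiable, every nonzero system as in Lemma 11(b) has a dense table whose map has length at least $\kappa/2$. Indeed, hashing its table of size greater than $K$ leaves size at least $K/2^{16C}\ge2^{\kappa/2}$.

Fix a large constant $r$. On $r$ independent assignments, consider all maps $f_1\times\dots\times f_r$ with $f_i\in\mathcal F$ and total length at most $r\kappa/2+16\kappa$. Let $U$ be the space of consistent systems for these maps that vanish on every label with a forbidden component. Let $D$ be the coordinates of the table of $f_0\times\dots\times f_0$. With $L=2^{r\kappa/2}$,
$$|D|=L\le N\le w^r2^{16\kappa}L\le L^{1+2c_0/C+32/r}.$$
The defining equations have coefficients $0,\pm1$ and can be written down in polynomial time.

Suppose $\varphi$ is satisfiable. Lemma 11(a) gives, for each coordinate in $D$, a codeword with a single $1$ in every table, including a $1$ at that coordinate. Its weight is at most $w^r\le L^{2c_0/C}$.

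Suppose $\varphi$ is unsatisfiable, and take a nonzero codeword. We claim that for each $i\le r$, some table has a slice of density at least $\xi^i$ obtained by fixing its last $r-i$ components. For $i=0$, take a nonzero entry. Given a slice for $i$, each of its nonzero entries lies on a nonzero line in direction $i+1$. By fact 1, some replacement of $f_{i+1}$ makes that line dense without increasing the total length. One replacement works for a $1/w$ fraction of these lines, which proves the claim. In particular, some table has density at least $\xi^r$.

If this table has total length less than $r\kappa/2$, pick a component $f_i$ of length less than $\kappa/2$. There is room to replace $f_i$ by any member of $\mathcal F$. So each nonzero line in direction $i$ belongs to a nonzero system as in Lemma 11(b), obtained by varying $f_i$ and fixing the other maps and labels. By fact 2 and the pigeonhole principle, we can replace $f_i$ by a map of length at least $\kappa/2$ while multiplying the density by at least $\xi$.

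After at most $r$ replacements, the total length is at least $r\kappa/2$. The codeword therefore has weight at least $\xi^{2r}L\ge L^{1-4c_0/C}$. Taking $C$ and $r$ large in terms of $\varepsilon_0$ proves Theorem 4. ∎

## 6 Proof of Theorems 6 and 7

Let $U_0\subseteq\mathbb F^{N_0}$ be the code of Theorem 4, and let $c$ be a large constant. Put $\Omega=[N_0]^c$, $N=N_0^c$ and $U=U_0^{\otimes c}$. Thus $U$ consists of the arrays on $\Omega$ whose restriction to every axis-parallel line lies in $U_0$.

Form $A$ by (2), with $p=1$ and $P=\{(i,\dots,i)\}$ for some $i\in D$. Put $k=2m\le2N$. If $\varphi$ is satisfiable, Lemma 5 applied to $u_i^{\otimes c}$ gives, for every $R$,
$$\mathrm{OPT}_k(A)\le N^{2\varepsilon_0}.\tag{4}$$

From now on $\varphi$ is unsatisfiable. Put
$$\delta=N_0^{-\varepsilon_0},\qquad\Delta=(\delta/2)^cN,\qquad
e_0=\frac{\Delta^2}{cN_0^2(3/\delta)^c}=\frac{N^{2-3\varepsilon_0-2/c}}{c\,12^c}.$$
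The code $U$ has distance at least $\delta^cN\ge2\Delta$. We show that $\mathrm{OPT}_k(A)\ge e_0$ for two choices of $R$.

**Lemma 12.** *For every $Z_0\subseteq\Omega$ there is $Z\supseteq Z_0$ with $|Z|\le cN_0(3/\delta)^c|Z_0|$ and the following property. If $|x|<\Delta$ and the restriction of $x$ to each line missing $Z_0$ lies in $U_0$, then $x$ vanishes outside $Z$.*

**Proof.** Let $Y_0$ be the union of the lines meeting $Z_0$. Obtain $Y_i$ from $Y_{i-1}$ by adding every line in direction $i$ that has at least $\delta N_0/2$ points in $Y_{i-1}$. Then $|Y_i|\le(1+2/\delta)|Y_{i-1}|$. Put $Z=Y_c$.

We claim that if $x(v)\ne0$ and $v\notin Y_i$, then varying the first $i$ coordinates of $v$ reaches at least $(\delta N_0/2)^i$ nonzero entries. This is clear for $i=0$. For $i>0$, the line through $v$ in direction $i$ misses $Z_0$, so it contains at least $\delta N_0$ nonzero entries. At least $\delta N_0/2$ of them lie outside $Y_{i-1}$, and induction applies to their disjoint subcubes. For $i=c$, the claim contradicts $|x|<\Delta$. ∎

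Let $|E|<e_0$ and $B=A-E$, with blocks $E_{ij}$ as in (2). Call a row or column *heavy* if $E$ has at least $\Delta/N_0$ nonzero entries in it. There are fewer than $e_0N_0/\Delta$ heavy rows, and likewise for columns.

Let $Z_0$ be the set of heavy rows in the first block. Lemma 12 gives a set $Z$ with $|Z|<\Delta$. Put $I_1=\Omega\setminus Z$. A *row check* is a vector $h\in\mathbb F^\Omega$ that is supported on a line missing $Z_0$ and whose restriction to that line lies in $U_0^\perp$. We have:

* for every row check, $h^{\mathsf T}T=0$ and $h^{\mathsf T}G=0$;
* for every row check, $|h^{\mathsf T}(E_{11}\ E_{12})|<\Delta$;
* a vector of weight less than $\Delta$ that is orthogonal to all row checks vanishes on $I_1$.

Define $J_1$ and the *column checks* symmetrically. Restriction to $I_1$ or to $J_1$ is injective on $U$.

Let $I_2,J_2$ be sets of non-heavy rows and columns of the second block. Call the pair *clean* if:

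1. $R_{:,I_2}$ and $R_{:,J_2}$ have rank $m$;
2. $E$ vanishes on $I_2\times J_2$;
3. $h^{\mathsf T}E_{12}$ vanishes on $J_2$ for every row check, and $E_{21}h$ vanishes on $I_2$ for every column check.

**Lemma 13.** *If a clean pair exists, then $\operatorname{rank}B>2m$.*

**Proof.** By condition 3, $E$ vanishes on $I_1\times J_2$ and on $I_2\times J_1$. Suppose $\operatorname{rank}B\le2m$, and restrict $B$ to the columns $J_1\cup J_2$.

The submatrix on $I_1\times J_2$ is $G_{I_1,:}R_{:,J_2}$, which has rank $m$. So the vectors of the row space that vanish on $J_2$ form a space of dimension at most $m$. The rows in $I_2$ already span such a space of dimension $m$, namely $\{(x|_{J_1},0):x\in\operatorname{col}(G)\}$.

For a row check $h$, the vector $h^{\mathsf T}(E_{11}\ E_{12})$ lies in the row space of $B$ and vanishes on $J_2$. It therefore agrees on $J_1$ with a codeword. This codeword has weight less than $2\Delta$, so it is zero. Thus each column of $E_{11}$ in $J_1$ passes all row checks, and so vanishes on $I_1$.

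Consequently $B=A$ on $(I_1\cup I_2)\times(J_1\cup J_2)$. By the factorization (2), this submatrix has rank $2m+1$, a contradiction. ∎

**Proof of Theorem 6.** Let $R=(I_m\ \cdots\ I_m)$, with $N^2$ copies. Since $|E|<N^2$, the columns of some copy contain no entry of $E$, and the same holds for the rows of some copy. These form a clean pair. Hence $\mathrm{OPT}_k(A)\ge e_0$. Compare with (4), using $k\le2N$ and choosing $5\varepsilon_0+2/c<\varepsilon$. ∎

**Proof of Theorem 7.** Let $q=|\mathbb F|$ and choose $R\in\mathbb F^{m\times6N}$ uniformly, so that $n=7N$. Given $E$ with $|E|<e_0$, let $I_2,J_2$ be all non-heavy rows and columns of the second block. Let $W\subseteq\mathbb F^{J_2}$ be spanned by the rows of $E_{I_2,J_2}$ and the vectors $(h^{\mathsf T}E_{12})|_{J_2}$ for row checks $h$. Put $\ell=\dim W$. Note that $W$ lies in the row space of $B_{:,J_2}$.

Choose $I_0\subseteq I_1$, as a function of $Z_0$, such that $G_{I_0,:}$ is invertible. We claim that with probability $1-o(1)$, simultaneously for all $E$ with $|E|<e_0$ and $\ell\le2m$,
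$$\text{the rows of }B_{I_0,J_2}\text{ have rank greater than }m-j\text{ modulo }W,\qquad j=\max(1,\lceil\ell/2\rceil).\tag{5}$$

*Failure probability for fixed data.* Fix $(Z_0,J_2,W,E_{I_0,J_2})$. Modulo $W$, the matrix $B_{I_0,J_2}=G_{I_0,:}R_{:,J_2}-E_{I_0,J_2}$ is uniform, with $m\le N$ rows and $|J_2|-\ell\ge3N$ columns. A union bound over $j$ independent relations among its rows shows that (5) fails with probability at most
$$q^{jm-3jN}\le q^{-2jN}\le q^{-2N(\ell+1)/3}.$$

*Counting the data.* Let $\Lambda$ be the number of vectors of weight less than $\Delta$ in $\mathbb F^{7N}$. Since $\Delta\le N^{1-\varepsilon_0}$, we have $\Lambda=q^{o(N)}$. There are at most $\Lambda^2$ choices of $Z_0$ and $J_2$. There are at most $\Lambda^\ell$ choices of $W$, because it has a basis of such vectors.

Given $W$, fix $\ell$ coordinates in $J_2$ that determine its elements. The corresponding columns of $E_{12}$ have at most $\Lambda^\ell$ possibilities. For every row check $h$ they determine $(h^{\mathsf T}E_{12})|_{J_2}$, since this vector lies in $W$. Two non-heavy columns with the same check values agree on $I_1$, by Lemma 12 applied to their difference. So $E_{I_0,J_2}$ is determined.

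The total failure probability is therefore at most
$$\sum_{\ell\ge0}\big(\Lambda^2q^{-2N/3}\big)^{\ell+1}=o(1).$$

*Obtaining a clean pair.* Suppose (5) holds and $\operatorname{rank}B\le2m$. Then $\ell\le2m$, and
$$\operatorname{rank}B_{:,J_2}\ge\ell+m-j+1\ge m+\ell/2.$$
The last inequality is strict if $\ell>0$. Since $A$ is symmetric, (5) applied to $E^{\mathsf T}$ gives the same bound for $B_{I_2,:}$, with a parameter $\ell'$. Moreover, $B_{I_2,J_2}=-E_{I_2,J_2}$ has rank at most $\min(\ell,\ell')$. The Frobenius rank inequality
$$\operatorname{rank}B\ge\operatorname{rank}B_{:,J_2}+\operatorname{rank}B_{I_2,:}-\operatorname{rank}B_{I_2,J_2}$$
now forces $\ell=\ell'=0$.

This gives conditions 2 and 3 of cleanness. In particular $E_{I_0,J_2}=0$, so (5) shows that $R_{:,J_2}$ has rank $m$, and likewise for $I_2$. The pair is clean, contradicting Lemma 13.

Hence $\mathrm{OPT}_k(A)\ge e_0$ with probability $1-o(1)$. Together with (4) and $n=7N$, this proves the theorem when $3\varepsilon_0+2/c<\varepsilon$. ∎

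## 7 Proof of Theorem 3

Put $r=k+s$. If $\operatorname{rank}A\le r$, return a column basis. Otherwise let $N_j$ count the nonsingular $j\times j$ submatrices of $A$, with $N_0=1$, and put $\sigma=N_{r+1}/N_r>0$. The sequence $(N_j)$ is log-concave [RU24, Theorem A].

Choose a nonsingular $r\times r$ submatrix $A_{I,J}$ uniformly, and put $Q=A_{I,J}^{-1}A_{I,:}$. By the Schur complement formula, $A-A_{:,J}Q$ is nonzero at $(i,j)$ exactly when adding row $i$ and column $j$ gives a nonsingular submatrix of order $r+1$. Hence
$$\mathbb E|A-A_{:,J}Q|=(r+1)^2\sigma.\tag{6}$$

**Bounding $\sigma$.** Let $\operatorname{rank}(A-E)\le k$ with $|E|=\mathrm{OPT}_k(A)$. Let $A'$ be a nonsingular submatrix of order $r+1$, and let $E'$ be the corresponding submatrix of $E$. The nonzero polynomial $\det(A'-xE')$ vanishes to order at least $s+1$ at $x=1$. So for some $j\ge s+1$, a nonzero $j\times j$ minor of $E'$ has a nonzero complementary minor in $A'$.

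This pair of minors determines $A'$, and $E$ has at most $|E|^j/j!$ nonzero minors of order $j$. Log-concavity gives $N_{r+1-j}\le N_{r+1}\sigma^{-j}$. Dividing the resulting bound on $N_{r+1}$ by $N_{r+1}$,
$$1\le\sum_{j\ge s+1}\frac{(|E|/\sigma)^j}{j!}\le\sum_{j\ge1}\Big(\frac{e|E|}{(s+1)\sigma}\Big)^j.$$
Thus $\sigma\le2e\,\mathrm{OPT}_k(A)/(s+1)$. By (6) and Markov's inequality, one sample meets the claimed bound with probability at least $1-2e/6>0.09$.

**Sampling.** Nonsingular submatrices of $A$ correspond to bases of the column matroid of $(I_d\ A)$. Bases can be sampled with probability proportional to a product of element weights, up to exponentially small total variation error, in polynomial time [ALOV19].

Give weight $\lambda$ to the columns of $A$ and weight $1$ to the others. For $\lambda=1/\sigma$, log-concavity makes $r$ a most likely order. By (6), $1/\sigma$ lies in $[1/(nd),(r+1)^2]$. Try a geometric grid of ratio $1+1/d$ covering this interval. For some grid point the order is $r$ with probability at least $1/(e(d+1))$, and conditionally on this the submatrix is uniform. Draw polynomially many samples and return the best one of order $r$. ∎
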